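# The $f_4$ statistic gives a short proof of the quartet theorems for cell lineage trees under an unbiased error and missingness model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tumor phylogenies are estimated from single-cell data containing false positives, false negatives and missing values. Han and Molloy studied a model in which mutations follow the infinite sites assumption and entries are then corrupted independently, at common rates $\alpha$, $\beta$ and $\gamma$. For $\alpha+\beta\neq1$ and $\gamma<1$, they proved that there are no anomalous quartets. They deduced that maximizing quartet support is a consistent estimator of the unrooted tree, which may be non-binary, when error is the number of false negative branches. Their proof tabulates the effect of errors on each mutation pattern. Here, we replace the tables by a few lines. The difference between two quartet indicators is a product of two differences between cells, familiar in population genetics from the $f_4$ statistic. Given the true pattern, the two factors are independent, and noise multiplies the mean of each by the same constant. We also remove the case analysis from the proof of consistency. As in the original work, infinite sites can be replaced by any two-state model that has no anomalous quartets before noise is added.

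## 1 Introduction

The history of a tumor can be studied through the mutations its cells share, but single-cell sequencing records these mutations imperfectly. A common model therefore places mutations on a cell lineage tree under the infinite sites (IS) assumption and then adds unbiased errors and missingness (UEM); see, for example, Jahn et al. (2016).

Han and Molloy (2023a,b) proved that there are no anomalous quartets under the IS+UEM model, provided that the two error rates do not sum to one and that entries are not always missing. This is their main result. They extended it to other mutation models and used it to prove the consistency of quartet support maximization. Their proof lists every outcome of the error process for each error-free pattern on four cells. There are nine such patterns for the IS model and sixteen in general. The entries of these tables are summed, a polynomial identity factors the result, and missing values are treated afterwards. We know of no shorter published proof.

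Our proof computes one conditional expectation and never evaluates the probability of a noisy quartet. Its starting point is borrowed from population genetics, where the contrast between "ABBA" and "BABA" site patterns is used to detect admixture (Green et al. 2010; Durand et al. 2011). It is well known that this contrast is a product of two differences, whose average is the $f_4$ statistic (Reich et al. 2009; Patterson et al. 2012). Peter (2016) and Ralph (2019) relate this statistic to internal branch lengths, and Soraggi et al. (2018) correct the contrast for sequencing error. Our contribution is to observe that the product form proves the theorem of Han and Molloy directly, with missing values and general mutation models included.

For consistency, we follow the usual approach of comparing trees four leaves at a time (Mirarab et al. 2014). Han and Molloy accommodate polytomies by dividing the four-leaf sets into three classes and bounding the fluctuations of individual quartet counts. Applying the law of large numbers to the total score makes this unnecessary.

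Theorem 1 below contains Theorem 1 and Corollary 1 of Han and Molloy (2023a), and Theorems 2 and 4 contain their theorems of the same numbers. The only substantial result used without proof is the strong law of large numbers.

## 2 Preliminaries

We first fix notation for trees, mutation models and consistency.

### 2.1 Phylogenetic Trees

The leaves of every tree are labeled bijectively by a fixed finite set $X$ of cells. Deleting an edge of a tree $T$ divides $X$ into two parts. We write $Bip(T)$ for the set of bipartitions obtained in this way that have at least two cells on each side.

The three *quartets* on cells $\{a,b,c,d\}$ are $ab|cd$, $ac|bd$ and $ad|bc$. A tree *displays* $ab|cd$ if some edge separates $a,b$ from $c,d$. Equivalently, the path from $a$ to $b$ and the path from $c$ to $d$ share no vertex. A tree displays at most one quartet on each set $S$ of four cells. If it displays none, its unrooted restriction to $S$ is a star. A binary tree $T$ displays exactly one, denoted $T|_S$.

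A rooted tree $\sigma$ has the same bipartitions and quartets as its unrooted version $u(\sigma)$. We say that $T$ *refines* $u(\sigma)$ if $Bip(\sigma)\subseteq Bip(T)$, that is, if there are no *false negative branches*. Every unrooted tree has a binary refinement, and a refinement displays all quartets of the tree it refines.

### 2.2 Mutations and Models of Evolution

A *pattern* is a vector $x\in\{0,1,?\}^X$, where $?$ marks a missing value. It *implies* the quartet $ab|cd$ if $x_ax_bx_cx_d$ is $1100$ or $0011$. The observed matrix $D$ has $k$ columns, which are independent copies of a random pattern $y$ generated in two steps.

**Step 1: Mutation model.** A model $\mathcal M$ with rooted tree $\sigma$ produces a random error-free pattern $g\in\{0,1\}^X$. In the IS model, an edge $e$ is drawn with probability $p(e)$, and exactly the cells below $e$ receive state 1. Edges ending in a leaf may have probability zero, which allows ancestral cells to be sampled. All other edges have positive probability.

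**Step 2: UEM model.** Given $g$, the entries of $y$ are independent. Entry $y_u$ is missing with probability $\gamma$. Otherwise it copies $g_u$, except that 0 becomes 1 with probability $\alpha$ and 1 becomes 0 with probability $\beta$. Throughout, $0\le\alpha,\beta,\gamma<1$.

The probabilities of a quartet $q$ before and after noise are
$$P(q)=\mathbb P(g\text{ implies }q),\qquad \widetilde P(q)=\mathbb P(y\text{ implies }q).$$

**Definition 1.** There are *no anomalous quartets* under $\mathcal M$ if, for every set $S$ of four cells and all distinct quartets $q,q'$ on $S$,

1. $P(q)>P(q')$ when $\sigma$ displays $q$, and
2. $P(q)=P(q')$ when $\sigma$ displays no quartet on $S$.

For $\mathcal M$+UEM, the definition is the same with $\widetilde P$ in place of $P$.

An estimator of $u(\sigma)$ is *statistically consistent*, with error measured by false negative branches, if the probability that it refines $u(\sigma)$ tends to 1 as $k\to\infty$.

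## 3 No anomalous quartets under unbiased error and missingness

We first show that noise multiplies all differences between competing quartets by the same factor.

**Lemma 1.** *For any distribution of $g$ and any two distinct quartets $q,q'$ on the same four cells,*
$$\widetilde P(q)-\widetilde P(q')=(1-\gamma)^4(1-\alpha-\beta)^2\,\big(P(q)-P(q')\big).\tag{1}$$

*Proof.* Name the cells so that $q=ab|cd$ and $q'=ac|bd$. For a pattern $x$, let $\delta_{uv}(x)=x_u-x_v$ if neither entry is missing, and let $\delta_{uv}(x)=0$ otherwise. Then
$$\mathbf 1[x\text{ implies }q]-\mathbf 1[x\text{ implies }q']=\delta_{ad}(x)\,\delta_{bc}(x).\tag{2}$$
Indeed, both sides vanish unless $\{x_a,x_d\}=\{x_b,x_c\}=\{0,1\}$. In that case, both equal $1$ if $x_a=x_b$, and both equal $-1$ if $x_a=x_c$.

Given $g$, an entry $y_u$ that is not missing has mean $\alpha+(1-\alpha-\beta)g_u$. The constant term cancels in a difference, so for distinct cells $u$ and $v$,
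$$\mathbb E[\delta_{uv}(y)\mid g]=(1-\gamma)^2(1-\alpha-\beta)\,\delta_{uv}(g).\tag{3}$$
The factors $\delta_{ad}(y)$ and $\delta_{bc}(y)$ involve disjoint pairs of cells, so they are independent given $g$. Hence
$$\mathbb E[\delta_{ad}(y)\,\delta_{bc}(y)\mid g]=(1-\gamma)^4(1-\alpha-\beta)^2\,\delta_{ad}(g)\,\delta_{bc}(g).$$
Average over $g$ and apply Equation 2 to both sides. □

The main theorem follows.

**Theorem 1.** *Let $\sigma$ be an IS model tree, binary or not, and suppose that $\alpha+\beta\ne1$ and $\gamma<1$. Let $q_1,q_2,q_3$ be the quartets on any four cells. If $\sigma$ displays $q_1$, then $\widetilde P(q_1)>\widetilde P(q_2)=\widetilde P(q_3)$. If $\sigma$ displays none of them, then $\widetilde P(q_1)=\widetilde P(q_2)=\widetilde P(q_3)$. In particular, the IS+UEM model has no anomalous quartets.*

*Proof.* Before noise, a mutation on edge $e$ implies $q$ exactly when $e$ separates the two pairs of $q$. Such an edge does not end in a leaf, so $p(e)>0$. Thus $P(q)>0$ if $\sigma$ displays $q$, and $P(q)=0$ otherwise. The stated relations therefore hold for $P$. They pass to $\widetilde P$ because the factor in Equation 1 is positive. □

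The last step does not depend on the mutation model.

**Theorem 2.** *Suppose that $\alpha+\beta\neq1$ and $\gamma<1$. If $\mathcal M$ has no anomalous quartets, then neither does $\mathcal M$+UEM.*

*Proof.* By Equation 1, the differences $\widetilde P(q)-\widetilde P(q')$ and $P(q)-P(q')$ are both positive, both zero or both negative. □

The condition $\alpha+\beta\ne1$ cannot be dropped, since $y$ is independent of $g$ when $\alpha+\beta=1$.

## 4 Anomalous triplets under unbiased error and missingness

The same calculation recovers the triplet formula of Han and Molloy (2023a, Equation 6), with missing values included. This section is not needed later.

Fix three cells $a,b,c$. Write $P(110)$ for the probability that $g_ag_bg_c=110$, write $\widetilde P(110)$ for the corresponding probability for $y$, and likewise for other patterns. Pattern $110$ supports the rooted triplet $ab|c$, and pattern $011$ supports $bc|a$.

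**Theorem 3.** *For any distribution of $g$,*
$$\widetilde P(110)-\widetilde P(011)=(1-\gamma)^3(1-\alpha-\beta)\Big[(1-\beta)\big(P(110)-P(011)\big)+\alpha\big(P(100)-P(001)\big)\Big].$$

*Proof.* The left side is the mean of $\mathbf 1[y_b=1]\,\delta_{ac}(y)$. Given $g$, these two factors are independent. The first has conditional mean $(1-\gamma)\big((1-\beta)g_b+\alpha(1-g_b)\big)$, and Equation 3 gives that of the second. Multiply them and average over $g$, using
$$\mathbb E[g_b\,\delta_{ac}(g)]=P(110)-P(011),\qquad \mathbb E[(1-g_b)\,\delta_{ac}(g)]=P(100)-P(001).\qquad\square$$

Under the IS model on the tree $ab|c$, we have $P(011)=0$. For $\alpha+\beta<1$, the wrong triplet $bc|a$ is therefore more probable than $ab|c$ exactly when
$$\alpha\big(P(001)-P(100)\big)>(1-\beta)P(110).$$
If $\alpha>0$, this holds once the edge ending in $c$ has probability close enough to 1. The proof shows why triplets differ from quartets: cell $b$ has no partner against which its false positives cancel.

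## 5 Phylogeny Estimation from Quartets

We now pass from four cells to the whole tree.

**Definition 2.** Let $w_D(q)$ be the number of columns of $D$ that imply $q$. The *Maximum Quartet Support Supertree (MQSS)* problem asks for an unrooted binary tree $T$ on $X$ that maximizes
$$QS_D(T)=\sum_S w_D(T|_S),$$
where $S$ ranges over all sets of four cells.

**Theorem 4.** *Let $\sigma$ be a model tree, binary or not, and let $D$ be generated under $\mathcal M$+UEM with $\alpha+\beta\ne1$ and $\gamma<1$. Suppose that $\mathcal M$ has no anomalous quartets, as is true of the IS model. Then, almost surely, for all sufficiently large $k$, every optimal solution to MQSS refines $u(\sigma)$. In particular, an optimal solution is a consistent estimator of $u(\sigma)$, with error measured by false negative branches.*

*Proof.* Fix a binary refinement $B$ of $u(\sigma)$, and let $T$ be an unrooted binary tree that does not refine $u(\sigma)$. By Theorem 2, $B|_S$ is a most probable quartet on every set $S$ of four cells: either $\sigma$ displays it, or all three quartets tie. Hence $\widetilde P(B|_S)\ge\widetilde P(T|_S)$ for every $S$. By Lemma 2 below, $T$ fails to display some quartet of $\sigma$, and on those four cells the inequality is strict. The strong law of large numbers now gives, almost surely,
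$$\frac{QS_D(B)-QS_D(T)}{k}\longrightarrow\sum_S\Big(\widetilde P(B|_S)-\widetilde P(T|_S)\Big)>0.$$
So $T$ is not optimal for any sufficiently large $k$. There are only finitely many such trees $T$, and the theorem follows. □

The remaining lemma is classical (see Semple and Steel 2003). We include a proof for completeness.

**Lemma 2.** *If $T$ displays every quartet displayed by $\sigma$, then $T$ refines $u(\sigma)$.*

*Proof.* Let $U|V\in Bip(\sigma)$. The subtree of $T$ spanning $U$ is the union of the paths between distinct cells of $U$, and likewise for $V$. For all distinct $a,b\in U$ and distinct $c,d\in V$, the tree $\sigma$ displays $ab|cd$, so $T$ does too. The two subtrees therefore share no vertex. Any edge on the shortest path joining them induces $U|V$. □

We also recover Theorem 6 of Han and Molloy (2023a), on ASTRAL (Mirarab et al. 2014). This method solves MQSS exactly among binary trees $T$ with $Bip(T)\subseteq\Sigma$. The set $\Sigma$ includes the bipartition into 0s and 1s of every column of $D$ that has no missing values.

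**Corollary 1.** *Assume the conditions of Theorem 4, and suppose that $y$ takes every value in $\{0,1\}^X$ with positive probability, as it does when $\alpha,\beta>0$. Then ASTRAL is consistent, with error measured by false negative branches.*

*Proof.* Almost surely, each of these finitely many patterns eventually appears in $D$. From then on, $\Sigma$ contains every bipartition and ASTRAL returns an optimal solution to MQSS. Apply Theorem 4. □

## 6 Discussion

The proof uses two properties of the noise. The rates are the same in all cells, so the constant term cancels in Equation 3. The errors are independent across cells, so the expectation of the product factors. Each of the two pairs of cells then contributes one factor $(1-\gamma)^2(1-\alpha-\beta)$. This explains the perfect square that Han and Molloy obtain by expanding and collecting terms, and it shows why the quartet results hold even when $\alpha+\beta>1$. The number $1-\alpha-\beta$ is the determinant of the error matrix, and scaling by determinants is a familiar theme in the theory of Markov invariants (Sumner et al. 2008).

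The results have the same scope as the original ones. They do not cover error rates that vary between cells, or errors that are correlated across cells, such as those caused by copy number losses. The consistency guarantee concerns a fixed set of cells and a growing number of mutations.
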